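# Minimax wavelet denoising with outliers on arbitrary designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study univariate regression over a Besov ball $B^s_{p,q}$ when the design is an arbitrary collection of $n$ points, the errors are symmetric with no moment condition, and an adversary replaces $k$ responses. Suppose that $\alpha=s-1/p$ is positive and not an integer. For every design, every $k$ and every $L^u(\nu)$ loss, we determine the minimax risk up to a factor $\sqrt{\log n}$. A wavelet estimator computed by convex programming attains the bound without knowing $k$ or the loss. For $\alpha>1$, no estimator that ignores $k$ can reduce this factor on all designs, and penalized M-estimators can lose a power of $n$, whatever their penalty. We also determine when adaptation to unknown smoothness is possible. Given $k$, one estimator is nearly minimax, on every design, over all Besov balls whose index $\alpha$ lies between two consecutive integers. Across an integer, adapting to just two non-nested balls can cost a power of $n$.

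**Keywords** Wavelets · Nonparametric regression · Irregular design · Robust fitting · Minimax risk · Adaptation

## 1 Introduction

Wavelet shrinkage has a well developed optimality theory in the regression model

$$Y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

when the $x_i$ are equispaced and the errors are Gaussian. A single procedure then comes within a logarithmic factor of the minimax risk for a whole scale of Besov balls and losses (Donoho et al. 1995).

Amato et al. (2022) seek such a procedure for data that are both irregularly spaced and contaminated. They fit wavelets evaluated on the design with a nonconvex penalty, and they use Tukey's or Welsh's loss when outliers are suspected. Their rates require light tails and a design density bounded from below, that is, a design without holes. For the robust fits they obtain consistency. They also stress the difficulty of telling outliers from abrupt features of $f$. This raises three questions. How accurately can $f$ be recovered from a *given* design with $k$ outliers? Which procedure achieves that accuracy? Does adaptivity survive?

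The two difficulties have mostly been studied separately. Wavelet methods for irregular designs are given by Cai and Brown (1998), Kovac and Silverman (2000), Antoniadis and Fan (2001) and Haris et al. (2018). For uncontaminated data, degenerate designs and covariate shift are treated by Gaïffas (2005), Antoniadis et al. (2014), Schmidt-Hieber and Zamolodtchikov (2024) and Zamolodtchikov (2026). On a regular grid, Brown et al. (2008) handle heavy tails and Du et al. (2018) handle Huber contamination.

The closest results concern adversarial outliers. Zhao and Wan (2024) find the rate for Lipschitz functions under a design density bounded above and below, and Moradi et al. (2025) give bounds for a second-order Sobolev ball. Li and Neykov (2026) treat star-shaped classes under random design, with corrupted covariates and a worst-case error law. Diakonikolas et al. (2026) study linear regression with corrupted responses. None of these works gives the risk over a Besov ball for an individual design.

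On a general design the two difficulties interact. Outliers can erase an isolated group of points, whose values must then be predicted from its neighbours. Even in-sample estimation thus contains an extrapolation problem, at locations chosen by the adversary. We obtain the following results.

- Theorem 1 identifies the minimax risk for every design, every $k$ and every $L^u(\nu)$ loss, up to $\sqrt{\log n}$, and attains it by convex programming.
- Theorem 2 shows that this factor is sharp when $k$ is unknown. It also shows that penalized M-estimators can lose a power of $n$, and that the risk need not be the sum of a clean rate and a contamination modulus.
- Theorems 3 and 4 show that adaptation is possible between consecutive integer values of $s-1/p$, and in general impossible across them.

Several ingredients are borrowed. Multiscale constraints on residuals go back to Nemirovski (1985) and Davies and Kovac (2001); see also Grasmair et al. (2018). The link with optimal recovery is that of Donoho (1994) and Donoho et al. (1995). An $\ell_1$ outlier vector is used by Sardy et al. (2001), and the empirical characteristic function by Bahmani (2021). Our stopping rule is of the Calderón–Zygmund type used by Fefferman and Phong (1978). Lemma 3 is modelled on the boundedness of $f\mapsto|f|$ in smoothness spaces (Bourdaud and Meyer 1991; Oswald 1992), and Lemma 5 on bounded-influence regression (Krasker and Welsch 1982). The lower bounds use Assouad's method and arguments of Brown and Low (1996) and Cai and Low (2005). The main new tool is the deterministic stability inequality of Proposition 1.

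Section 2 sets out the model. Section 3 treats known smoothness and Sect. 4 treats adaptation. Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Wavelet regression for contaminated data

### 2.1 Wavelets and Besov balls

We work on the circle $\mathbb T=\mathbb R/\mathbb Z$ and regard its functions as periodic on $\mathbb R$. The design and the loss may be carried by half of the circle, so nonperiodic functions on an interval are covered. A dyadic interval of level $j\ge0$ is $I=[l2^{-j},(l+1)2^{-j})$ with $0\le l<2^j$. We write $\lambda I$ for the closed concentric interval of length $\lambda|I|$.

Fix an integer $r\ge1$ and a Daubechies wavelet $\psi\in C^{r+2}$. Let $\psi_I$ be the periodization of $\psi(2^j\cdot-l)$, and expand $g=\gamma_0+\sum_I\gamma_I\psi_I$. For $\theta=(s,p,q)$ with $1\le p,q\le\infty$ and $\alpha=s-1/p>0$, put

$$|c|_\theta=\Big\|\Big(2^{j\alpha}\big\|(c_I)_{|I|=2^{-j}}\big\|_p\Big)_{j\ge0}\Big\|_q,\qquad \|g\|_\theta=|\gamma_0|+|\gamma|_\theta .$$

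Let $\Theta_r=\{\theta:r-1<\alpha<r\}$. For $\alpha\le r$, the norm $\|\cdot\|_\theta$ is equivalent to that of $B^s_{p,q}(\mathbb T)$. We use three standard facts.

**(F1)** We have $\|g\|_\infty\le C\|g\|_\theta$. More generally, $B^s_{p,q}$ embeds in the Hölder–Zygmund space of order $\alpha$. Deleting the levels $j\ge j_0$ changes $g$ uniformly by at most $C2^{-j_0\alpha}\|g\|_\theta$.

**(F2)** If $a_I$ is smooth, supported in $2I$, and $\|a_I^{(m)}\|_\infty\le|I|^{-m}$ for $m\le r+2$, then $\|\sum c_Ia_I\|_\theta\le C|c|_\theta$ (Frazier and Jawerth 1985).

**(F3)** If $\Phi\in C^\infty(\mathbb R)$, then $g\mapsto\Phi\circ g$ maps bounded subsets of $B^s_{p,q}$, $s>1/p$, to bounded subsets (Runst and Sickel 1996, Chap. 5).

Fix $H>0$. Our classes are $\mathcal F=\mathcal F(\theta,M)=\{f:\|f\|_\theta\le M,\ \|f\|_\infty\le H\}$.

### 2.2 Noise, outliers and risk

The design $x_1,\dots,x_n\in\mathbb T$, $n\ge2$, is arbitrary, and ties are allowed. We write $\mathbf g=(g(x_i))_{i\le n}$. The errors in (1.1) are i.i.d. and satisfy two conditions.

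**(A1)** Their law is symmetric, and we know a number $\omega\in(0,1/H]$ with $\varphi:=\mathbb E\cos(\omega\varepsilon_1)\ge1/2$.

**(A2)** The Hellinger distance between the laws of $\varepsilon_1$ and $\varepsilon_1+v$ is at most $K|v|$.

Every symmetric law admits such an $\omega$. Condition (A2) is used only in lower bounds and follows from finite Fisher information. Gaussian, Laplace, Student and Cauchy errors are all covered. If $Q_{\mathbf a}$ is the law of $\mathbf a+\boldsymbol\varepsilon$, subadditivity of the squared Hellinger distance gives

$$\mathrm{TV}(Q_{\mathbf a},Q_{\mathbf b})\le K\|\mathbf a-\mathbf b\|_2 .\tag{2.1}$$

An adversary, who knows $f$ and the sample and may randomize, replaces at most $k$ responses, where $0\le k\le n$. From now on $Y_i$ denotes the response after this step. A *loss* is a norm $\|\cdot\|=\|\cdot\|_{L^u(\nu)}$, with $1\le u\le\infty$ and $\nu$ any probability measure on $\mathbb T$. It is *empirical* if $\nu=n^{-1}\sum_i\delta_{x_i}$. Define

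$$R(\hat f;\mathcal F,k)=\sup_{f\in\mathcal F}\ \sup_{\text{adversary}}\big(\mathbb E\|\hat f-f\|^2\big)^{1/2},\qquad R^*(\mathcal F,k)=\inf_{\hat f}R(\hat f;\mathcal F,k).$$

The infimum is over estimators that may know the design, $\mathcal F$, $k$, the loss and the error law. Unless stated otherwise, constants in $\lesssim$ may depend on the class, the error law, the wavelet and the tuning constants $\omega$ and $M'$ (defined below), but **not on $n$, the design, $k$ or the loss**.

## 3 Arbitrary fixed designs

### 3.1 Hidden patterns

A *pattern* is a finite family of dyadic intervals $I$ with $|I|\le1/4$ and pairwise disjoint doubles $2I$, together with polynomials $P_I$ of degree less than $r$ on $2I$. It is *$(t,k)$-hidden* if

1. the heights $c_I=\max_{2I}|P_I|$ satisfy $|c|_\theta\le1$;
2. there are decompositions $(P_I(x_i))_{x_i\in2I}=v_I+e_I$ with $\|v_I\|_2\le t$ for each $I$ and $\sum_I\|e_I\|_1\le k$.

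The noise conceals $v_I$ on each interval separately, whereas all the $e_I$ draw on one budget of outliers. Put

$$\Lambda_\theta(t,k)=\sup\Big\{\Big\|\sum_IP_I\mathbf 1_I\Big\|:\ \text{the pattern is $(t,k)$-hidden}\Big\}.$$

This quantity is deterministic. For $t\ge1$,

$$n^{-1/2}\lesssim\Lambda_\theta(1,k)\le\Lambda_\theta(t,k)\le t\,\Lambda_\theta(1,k).\tag{3.1}$$

For the first bound, take $P_I=4^{-\alpha}n^{-1/2}$ on one interval with $|I|=1/4$ and $\nu(I)\ge1/4$. For the last, divide the pattern by $t$.

### 3.2 A convex wavelet based estimator

Let $Z^1_i$ and $Z^2_i$ be $\cos(\omega Y_i)$ and $\sin(\omega Y_i)$, rounded to the nearest multiple of $1/n$. The rounded data take finitely many values, so the selections made below raise no question of measurability. Before contamination and rounding, the means are $G^1(x_i)$ and $G^2(x_i)$, where

$$G^1=\varphi\cos(\omega f),\qquad G^2=\varphi\sin(\omega f).$$

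By (F3) we can fix $M'$ with $\|G^1\|_\theta,\|G^2\|_\theta\le M'$ for all $f\in\mathcal F$. We treat both components alike and drop the superscript.

For an arc $A$ of length at most $1/2$, let $\Pi_A$ be the orthogonal projection of $\mathbb R^n$ onto $\{(P(x_i)\mathbf 1_A(x_i))_i:\deg P<r\}$. There are at most $n^2$ distinct nonzero projections. Put

$$\|z\|_*=\max_A\|\Pi_Az\|_2,\qquad t=2+\sqrt{2r\log(4rn^3)},$$

$$D(g)=\min\{\|e\|_1:\ \|\mathbf Z-\mathbf g-e\|_*\le t\}.$$

Thus $D(g)$ is the least outlier mass whose removal lets the residuals of $g$ pass every local polynomial test. We call $g$ *consistent* if $D(g)\le2k$.

Let $j_n=\lceil\log^2n\rceil+1$. Let $V_n$ be spanned by the constants and those wavelets of level below $j_n$ that do not vanish on the whole design. Define

$$\hat G\in\arg\min\{D(g):g\in V_n,\ \|g\|_\theta\le M'\},\tag{3.2}$$

$$\hat f=\frac1\omega\arctan\frac{\hat G^2}{\max(\hat G^1,1/4)}.\tag{3.3}$$

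Problem (3.2) is jointly convex in $e$ and the wavelet coefficients. It has $O(n\log^2n)$ variables and $O(n^2)$ norm constraints. It involves neither $k$ nor the loss.

**Theorem 1** *Let $\theta\in\Theta_r$ and $\mathcal F=\mathcal F(\theta,M)$. For every design, every $k$ and every loss,*

$$\Lambda_\theta(1,k)\ \lesssim\ R^*(\mathcal F,k)\ \le\ R(\hat f;\mathcal F,k)\ \lesssim\ \Lambda_\theta(t,k).$$

*In particular, $R(\hat f;\mathcal F,k)\lesssim\sqrt{\log n}\;R^*(\mathcal F,k)$.*

The upper bound rests on the next result. It charges the difference between two consistent functions, at each location, to the one that is locally rougher.

**Proposition 1** *Let $\mathbf Z\in\mathbb R^n$, and let $g_1,g_2\in C^{r-1}(\mathbb T)$ be consistent. There is a Borel partition $\mathbb T=A_1\cup A_2$, depending only on $g_1$, $g_2$ and $r$, such that for $a=1,2$, every $\theta\in\Theta_r$ and every loss,*

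$$\|(g_1-g_2)\mathbf 1_{A_a}\|\le C_\theta\,(1+\|g_a\|_\theta)\,\Lambda_\theta(t,k).$$

*The constant $C_\theta$ depends only on $\theta$ and $\psi$.*

**Remark 1** If $\alpha=r$ is an integer, Theorem 1 holds with an extra factor $\log^4n$ in the upper bound, as shown in the Appendix. So every Besov ball with $s>1/p$ and $p,q\ge1$ is covered up to logarithms.

### 3.3 Designs without holes

Suppose that, for a constant $B$, every arc $A$ of length at least $B(\log n)/n$ contains between $n|A|/B$ and $Bn|A|$ design points. This holds with probability tending to one for samples from a density bounded above and below.

**Corollary 1** *For such designs, $\theta\in\Theta_r$ and the empirical $L^2$ loss, with constants depending also on $B$,*

$$n^{-\frac{2s}{2s+1}}+\Big(\frac kn\Big)^{\frac{2\alpha+1}{\alpha+1}}\lesssim R^*(\mathcal F,k)^2\le R(\hat f;\mathcal F,k)^2\lesssim\Big(\frac{\log n}n\Big)^{\frac{2s}{2s+1}}+\Big(\frac kn\Big)^{\frac{2\alpha+1}{\alpha+1}}.$$

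The noise term is governed by $s$ and the outlier term by $s-1/p$, so spatially inhomogeneous functions are more vulnerable to outliers. As $\alpha\to1$, the second exponent tends to the value $3/2$ found by Zhao and Wan (2024) for Lipschitz functions. For the second-order Sobolev ball it equals $8/5$.

### 3.4 Designs with holes

A *penalized M-estimator* is a global minimizer, with finite value, of

$$\sum_i\ell(Y_i-g(x_i))+\mathrm{pen}(g).$$

Here $\ell$ is a fixed even function with Lipschitz derivative, and $\ell'(y_0)>0$ for some $y_0>0$. The squared, Huber, Tukey and Welsh losses qualify. The penalty is any nonrandom functional with values in $(-\infty,\infty]$, and it may depend on the design, $\mathcal F$ and $k$. This includes the criteria of Amato et al. (2022) with nonrandom tuning parameters.

We also consider the fixed design analogue of the contamination modulus of Chen et al. (2016),

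$$\Omega(k)=\sup\{\|f-g\|:\ f,g\in\mathcal F,\ \|\mathbf f-\mathbf g\|_1\le k\}.$$

**Theorem 2** *Let $\theta\in\Theta_r$ with $r\ge2$, and take Gaussian errors and the empirical $L^2$ loss. There are $\eta>0$ and a sequence of designs and integers $k$, with $n\to\infty$, along which the following hold for large $n$.*

*(a) Every estimator $\tilde f$ satisfies*

$$\max_{k'\in\{0,k\}}\frac{R(\tilde f;\mathcal F,k')}{R^*(\mathcal F,k')}\gtrsim\sqrt{\log n}.$$

*(b) Every penalized M-estimator satisfies $R(\tilde f;\mathcal F,k)\ge n^\eta R^*(\mathcal F,k)$. How large $n$ must be depends on $\ell$ but not on the penalty.*

*(c) $R^*(\mathcal F,k)\ge n^\eta\{R^*(\mathcal F,0)+\Omega(k)\}$.*

## 4 Adaptive robust smoothing

Theorem 1 adapts to $k$ when the class is known. We now let the class be unknown and take $k$ as given.

**Remark 2** One cannot adapt to both, even in the setting of Corollary 1. Take two classes with noninteger indices $\alpha_1<\alpha_2$, and let $k=\lfloor n^{1-\eta}\rfloor$. The proof of the corollary gives a spike in $\mathcal F_1$ of squared norm of order $(k/n)^{(2\alpha_1+1)/(\alpha_1+1)}$. By the coupling in the proof of Theorem 1, $k$ outliers can imitate it when $f=0$. For small $\eta$, this squared norm exceeds both $R^*(\mathcal F_1,0)^2$ and $R^*(\mathcal F_2,k)^2$ by a power of $n$. Liu and Gao (2019) found the analogous obstruction in density estimation.

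### 4.1 Between consecutive integers

**Theorem 3** *Fix $r$, $H$, $\omega$, a design and $k$.*

*(a) For each loss there is an estimator $\tilde f$ such that, for all $\theta\in\Theta_r$ and $M>0$,*

$$R(\tilde f;\mathcal F(\theta,M),k)\lesssim\sqrt{\log n}\;R^*(\mathcal F(\theta,M),k).$$

*(b) There is one estimator for which the same inequality holds for all $\theta\in\Theta_r$, all $M>0$ and all losses, with $\log^7n$ in place of $\sqrt{\log n}$. It is built from $O(\log^4n)$ convex programs by pointwise comparisons.*

### 4.2 Across an integer

**Theorem 4** *Let $\mathcal F_a=\mathcal F(\theta_a,M_a)$, $a=1,2$, be defined with a sufficiently smooth wavelet. Suppose that $\alpha_1<m<\alpha_2$ for an integer $m$, and that $s_1>s_2$. Take the empirical $L^u$ loss with $1<u\le p_1$. There are $\eta>0$ and a sequence of designs and integers $k$, with $n\to\infty$, along which every estimator $\tilde f$ satisfies*

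$$\max_{a=1,2}\frac{R(\tilde f;\mathcal F_a,k)}{R^*(\mathcal F_a,k)}\ge n^\eta .$$

For example, under mean squared error one can adapt between balls of $B^{1.6}_{2,2}$ and $B^{1.2}_{\infty,\infty}$ on every design. One cannot do so between balls of $B^{1.4}_{2,2}$ and $B^{1.2}_{\infty,\infty}$.

**Remark 3** If $\alpha_1<\alpha_2$ are nonintegers and $s_1<s_2$, the second space embeds in the first, and the factor $\sqrt{\log n}$ is attainable for both. Compute both fits (3.2) with the larger value of $r$. Keep the fit for $\mathcal F_2$ if it is consistent, keep the other one otherwise, and apply Proposition 1 with the true class. Apart from boundary cases, two balls therefore admit adaptation for all designs and losses exactly when their spaces are nested or $\lfloor\alpha_1\rfloor=\lfloor\alpha_2\rfloor$.

## 5 Conclusions and discussion

Near-minimax wavelet estimation survives the joint removal of equal spacing, light tails and clean responses, and a convex program achieves it. On designs with holes it is the fidelity term that must change, since no choice of penalty repairs a fixed loss summed over the observations. Adaptivity survives within each band $\Theta_r$.

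The results have some limits. The constants depend on the signal-to-noise ratio, and the condition $s>1/p$ allows cusps and spikes but not jumps. We do not claim that the estimator of Theorem 3(a) is efficiently computable, or that the powers of $\log n$ in Remark 1 and Theorem 3(b) are sharp. For known $k$, the minimax risk is located only within the factor $\sqrt{\log n}$. Finally, Lemma 1 below is specific to one dimension.

## Appendix: Technical proofs

### A.1 Five lemmas

**Lemma 1** *Let $h$ be $C^m$ on a compact interval, with $a\le h^{(m)}\le2a$ for some $a>0$. Then $h=wP$ there, where $P$ is a polynomial of degree $m$ and $1\le w\le2$.*

*Proof* Extend $h$ to $\mathbb R$ by continuing $h^{(m)}$ as a constant on each side. We prove the statement on $\mathbb R$ by induction on $m$. For $m=0$ take $P=a$.

Let $m\ge1$, and suppose first that $h(x_0)=0$. Then $h(x)=(x-x_0)g(x)$, where $g(x)=\int_0^1h'(x_0+\tau(x-x_0))\,d\tau$. This function satisfies $a/m\le g^{(m-1)}\le2a/m$. By induction $g=wQ$, and we take $P=(x-x_0)Q$.

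If $h$ has no zero, then $m$ is even and $h$ attains a minimum $\mu>0$. The first case gives $h-\mu=wQ$ with $Q\ge0$. Then $P=Q+\mu$ satisfies $P\le h\le2P$. ∎

Let $h\in C^{r-1}(\mathbb T)$. Call a dyadic interval $I$ with $|I|\le1/4$ *regular* if, for some $m<r$ and $a>0$, one of $\pm h^{(m)}$ takes all its values on $3I$ in $[a,2a]$. Let $\mathcal W$ be the family of maximal regular intervals. Put $U=h^{(r-1)}$ and $\mu_I=\max_{3I}|U|$. Call $I$ *critical* if $0<\mu_I\le2\operatorname{osc}_{3I}U$, where osc is the maximum minus the minimum.

**Lemma 2** *The intervals of $\mathcal W$ are disjoint and cover $\{h\ne0\}$. They can be given 16 colours so that intervals of one colour have disjoint doubles. If $I\in\mathcal W$ and $|I|<1/4$, then its parent $I'$ is critical and $\max_{3I}|h|\le(6|I'|)^{r-1}\mu_{I'}$.*

*Proof* Maximal dyadic intervals are disjoint. If $h(x)\neq0$, all small dyadic intervals containing $x$ are regular, with $m=0$.

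Colour $[l2^{-j},(l+1)2^{-j})$ by $(j,l)$ modulo 4. Intervals of equal colour and level have disjoint doubles. Suppose that $I,\tilde I\in\mathcal W$, that $|\tilde I|\le|I|/16$, and that $2\tilde I$ meets $2I$. The triple of the parent of $\tilde I$ contains $2\tilde I$ and has length less than $|I|/2$, so it lies in $3I$. That parent is then regular, contradicting maximality.

Since $I'$ is not regular, $\max|h^{(m)}|\le2\operatorname{osc}h^{(m)}$ on $3I'$ for every $m<r$. For $m<r-1$ the right side is at most $6|I'|\max|h^{(m+1)}|$. Iterating gives the stated bound. It also forces $\mu_{I'}>0$, because $h$ does not vanish identically on $3I$. ∎

For a dyadic $J$ with $|J|\le1/2$, let $E_J(U)$ be the error of best uniform approximation of $U$ on $3J\subset\mathbb R$ by affine functions. For $J=[0,1)$ put $E_J(U)=\|U\|_\infty$, with approximant zero. Each $E_J$ is a seminorm.

**Lemma 3** *To each critical $I$ one can assign a dyadic interval $J(I)\supseteq I$, of length $2^d|I|$ say, such that*

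$$\mu_I\le100\,(1+d)^2\,2^{-d}E_{J(I)}(U).$$

*Each pair $(J,d)$ arises from at most 192 intervals $I$.*

*Proof* Let $I=I_0\subset\dots\subset I_j=[0,1)$ be the ancestors of $I$. Write $\mu=\mu_I$ and $E_i=E_{I_i}(U)$, and let $\sigma_i$ be the slope of the approximant on $3I_i$. Let $d$ be the least index with $E_d>0.01\,\mu\,2^d(1+d)^{-2}$, and put $d=j+1$ if there is none.

Suppose $d\ge1$. Criticality gives $\mu\le6|I||\sigma_0|+4E_0$, so $|I||\sigma_0|\ge0.16\mu$. Two successive approximants differ by at most $E_i+E_{i+1}$ on $3I_i$. Hence $|I||\sigma_{i+1}-\sigma_i|\le0.02\,\mu(1+i)^{-2}$ whenever $i+1<d$. Summing,

$$|I||\sigma_i|\ge0.12\,\mu\qquad(i<d).\tag{A.1}$$

As $\sigma_j=0$, we have $d\le j$ in all cases. The interval $J(I)=I_d$ satisfies the inequality.

The count is trivial for $d=0$. For $d\ge1$, consider the intervals that give $(J,d)$ and lie in one half of $J$. Let $I$ be the one with the largest $\mu_I=\mu$. For another one, $\tilde I$, let $i\le d-1$ be least with $\tilde I\subset3I_i$. If $i\ge1$, the distance from $I$ to $\tilde I$ is at least $2^{i-1}|I|$. For $x\in I$ and $\tilde x\in\tilde I$, (A.1) then gives

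$$2\mu\ge|U(x)-U(\tilde x)|\ge0.06\cdot2^i\mu-2E_i\ge0.04\cdot2^i\mu .$$

So $i\le5$, which leaves at most $96$ intervals in each half of $J$. ∎

**Lemma 4** *For $\theta\in\Theta_r$, the numbers $b_J(g)=|J|^{r-1}E_J(g^{(r-1)})$ satisfy $|b(g)|_\theta\lesssim\|g\|_\theta$.*

*Proof* Let $g_l$ be the level $l$ part of $g$, and put $a_l=2^{l\alpha}\|(\gamma_I)_{|I|=2^{-l}}\|_p$. Let $|J|=2^{-j}$. Approximate $g_l^{(r-1)}$ by zero if $l\ge j$, and by a tangent line if $l<j$. The wavelets of one level overlap boundedly, so

$$b_J(g_l)\lesssim2^{(l-j)(r-1)}\min(1,4^{l-j})\max\{|\gamma_I|:|I|=2^{-l},\ \operatorname{supp}\psi_I\cap3J\ne\emptyset\}.$$

Each $I$ occurs for $O(\max(1,2^{j-l}))$ intervals $J$ of level $j$. With $\beta=\alpha-r+1\in(0,1)$, it follows that

$$2^{j\alpha}\big\|(b_J(g-\gamma_0))_{|J|=2^{-j}}\big\|_p\lesssim\sum_{l\ge j}2^{-(l-j)\beta}a_l+\sum_{l<j}2^{-(j-l)(2-\beta-1/p)}a_l .\tag{A.2}$$

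Both $\beta$ and $2-\beta-1/p$ are positive, so Young's inequality in $\ell_q$ applies. The constant $\gamma_0$ contributes at most $|\gamma_0|$, at level zero only. ∎

**Lemma 5** *Let $h=wP$ on an arc $A$ of length at most $1/2$, with $w\ge1$ and $\deg P<r$. Let $\mathbf h=z+e$ with $\|z\|_*\le\tau$, where $\tau>0$. Then $(P(x_i))_{x_i\in A}=v+e'$ with $\|v\|_2\le\sqrt{2r}\,\tau$ and $\|e'\|_1\le\sum_{x_i\in A}|e_i|$.*

*Proof* Restrict all vectors to $\{i:x_i\in A\}$. If $\|\mathbf P\|_2\le\sqrt{2r}\,\tau$, take $v=\mathbf P$. Otherwise, choose $\lambda>0$ so that the vector $v$ obtained by clipping $\mathbf P$ to $[-\lambda,\lambda]$ has $\|v\|_2=\sqrt{2r}\,\tau$.

The clipped function is a polynomial of degree less than $r$ on each of at most $2r-1$ arcs partitioning $A$. By Cauchy–Schwarz, $\langle z,v\rangle\le\sqrt{2r}\,\tau\|v\|_2=\|v\|_2^2$. Since $v$ and $\mathbf P$ have the same signs and $w\ge1$,

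$$\|v\|_2^2+\lambda\|\mathbf P-v\|_1=\langle\mathbf P,v\rangle\le\langle\mathbf h,v\rangle\le\|v\|_2^2+\lambda\sum_{x_i\in A}|e_i| .$$

Take $e'=\mathbf P-v$. ∎

### A.2 Proof of Proposition 1

Let $h=g_1-g_2$. Consistency gives $\mathbf h=z+e$ with $\|z\|_*\le2t$ and $\|e\|_1\le4k$. Form the family $\mathcal W$ for $h$. For $I\in\mathcal W$, Lemma 1 gives $h=w_IP_I$ on $3I$, with $1\le w_I\le2$ and $\deg P_I<r$. Put $c_I=\max_{2I}|P_I|$, so that $c_I\le\max_{3I}|h|$.

We split $\mathcal W$ into $\mathcal W_1$ and $\mathcal W_2$, breaking ties in favour of $\mathcal W_1$.

- If $|I|=1/4$, assign $I$ to the index $a$ with the larger $\|g_a\|_\infty$. Then $c_I\le2\|g_a\|_\infty$.
- If $|I|<1/4$, let $J=J(I')$ be given by Lemma 3 for the parent $I'$, with $|J|=2^{d+1}|I|$. Assign $I$ to the index $a$ with the larger $b_J(g_a)$. Since $b_J(h)\le2b_J(g_a)$, Lemmas 2 and 3 give $c_I\lesssim(1+d)^22^{-dr}\,b_J(g_a)$.

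Each pair $(J,d)$ is used by at most $384$ intervals $I$. Summing over $d$ and using Lemma 4, we obtain for every $\theta\in\Theta_r$

$$\big|(c_I)_{I\in\mathcal W_a}\big|_\theta\lesssim\|g_a\|_\infty+\sum_{d\ge0}(1+d)^22^{-d(r-\alpha)}\,|b(g_a)|_\theta\lesssim\|g_a\|_\theta .\tag{A.3}$$

A finite subfamily of $\mathcal W_a$ of a single colour is a pattern. Apply Lemma 5 on each of its doubles. These are disjoint, so the second condition of Sect. 3.1 holds with $2\sqrt{2r}\,t$ and $4k$ in place of $t$ and $k$. By (A.3), the pattern becomes $(t,k)$-hidden after division by $C(1+\|g_a\|_\theta)$. Its norm is therefore at most $C(1+\|g_a\|_\theta)\Lambda_\theta(t,k)$.

Let $A_1=\bigcup_{I\in\mathcal W_1}I$ and $A_2=\mathbb T\setminus A_1$. Then $|h|\mathbf 1_{A_a}\le2\sum_{I\in\mathcal W_a}|P_I|\mathbf 1_I$. Monotone convergence and a sum over the 16 colours complete the proof. ∎

### A.3 Proof of Theorem 1

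*Upper bound.* Since $G^1\ge\cos(1)/2>1/4$, formula (3.3) returns $f$ when applied to $(G^1,G^2)$. The formula is bounded and Lipschitz, so

$$|\hat f-f|\le\frac4\omega\big(|\hat G^1-G^1|+|\hat G^2-G^2|\big),\qquad|\hat f-f|\le\frac{\pi}{2\omega}+H.\tag{A.4}$$

By (3.1) and the second bound, we may assume that $n$ is large.

Write $\mathbf Z=\mathbf G+z+z'+e$. Here $z$ is the centred clean noise, $z'$ is the rounding error, and $e$ is the effect of the outliers. Thus $\|z'\|_2\le1$ and $\|e\|_1\le2k$.

The $z_i$ are independent, and each ranges over an interval of length 2. Hoeffding's inequality gives $\mathbb P(|\langle z,v\rangle|>\lambda)\le2e^{-\lambda^2/2}$ for unit vectors $v$. Apply it to an orthonormal basis of the range of each $\Pi_A$, for both components. This gives $\|z\|_*\le t-2$ on an event $\mathcal E$ of probability at least $1-1/n$.

Let $G_n\in V_n$ be obtained from $G$ by deleting the coefficients outside $V_n$. Then $\|G_n\|_\theta\le M'$, and (F1) gives $\|\mathbf G_n-\mathbf G\|_2\le1$ for large $n$. On $\mathcal E$, both $G$ and $G_n$ are therefore consistent. So is $\hat G$, because $D(\hat G)\le D(G_n)$.

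Proposition 1 now gives $\|\hat G-G\|\le2C_\theta(1+M')\Lambda_\theta(t,k)$ on $\mathcal E$. By (A.4), the complement of $\mathcal E$ adds $O(n^{-1/2})$ to the risk, which (3.1) absorbs.

*Lower bound.* Take a $(1,k)$-hidden pattern. Let $\chi_I$ be rescaled copies of one smooth cutoff, with $\mathbf 1_I\le\chi_I\le\mathbf 1_{2I}$. For signs $\xi=(\xi_I)$ put

$$f_\xi=c\sum_I\xi_I\chi_IP_I .$$

By Markov's inequality for polynomials, (F1) and (F2), every $f_\xi$ lies in $\mathcal F$ if $c$ is a small constant. We also require $c\le1/(8K)$.

Let $\mathbf m_\xi$ have coordinates $c\,\xi_I\chi_I(x_i)v_{I,i}$ when $x_i\in2I$, and zero elsewhere. Then $\|\mathbf f_\xi-\mathbf m_\xi\|_1\le ck$.

Under $f_\xi$, the adversary uses a maximal coupling in each coordinate to turn the clean sample into one with law $Q_{\mathbf m_\xi}$. The expected number of changes is at most $Kck$. The probability that more than $k$ changes are needed is thus at most $Kc$, and in that case the adversary changes nothing. The law of the data is therefore within $Kc$ of $Q_{\mathbf m_\xi}$ in total variation.

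If $\xi$ and $\xi'$ differ in one sign, then $\|\mathbf m_\xi-\mathbf m_{\xi'}\|_2\le2c$. By (2.1), the two data laws are within $4Kc\le1/2$ of each other. Draw $\xi$ uniformly. For $x\in I$ we have $f_\xi(x)=c\,\xi_IP_I(x)$, so every estimator satisfies $\mathbb E|\tilde f(x)-f_\xi(x)|\ge c|P_I(x)|/2$. By Minkowski's integral inequality,

$$\mathbb E\|\tilde f-f_\xi\|\ge\big\|\mathbb E|\tilde f-f_\xi|\big\|\ge\frac c2\Big\|\sum_IP_I\mathbf 1_I\Big\| .$$

Take the supremum over patterns. The last assertion of the theorem follows from (3.1). ∎

*Proof of Remark 1* Let $\alpha=r$. The lower bound is unchanged. In the upper bound, $U=(\hat G-G)^{(r-1)}$ has bounded Hölder norm of order $1/2$. On intervals $I\in\mathcal W$ with $|I|<1/n$, Lemma 2 gives $|\hat G-G|\lesssim|I|^{r-1/2}\le n^{-1/2}$, which (3.1) absorbs. The other intervals involve only $O(\log n)$ levels. On these levels, (A.2) loses at most a factor $\log n$, and the sum in (A.3) is $O(\log^3n)$. ∎

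### A.4 Proof of Corollary 1

We may assume that $n$ is large. Take a $(t,k)$-hidden pattern, and let $n_I$ be the number of design points in $2I$. Then $n\|\sum P_I\mathbf 1_I\|^2\le\sum c_I^2n_I$, $\sum n_I\le n$ and $c_I\le|I|^\alpha$. Let $C_0$ be a large constant and put $N=(n/t^2)^{1/(2s+1)}$.

First consider the intervals with $c_I^2n_I\le C_0t^2$. The levels with $2^j\le N$ contribute $O(Nt^2)$. Let $1/\varrho=1/p+1/2$, so that $\varrho\le2$. By Hölder's inequality, level $j$ contributes at most a constant times

$$t^{2-\varrho}\sum_{|I|=2^{-j}}(c_I\sqrt{n_I})^\varrho\le t^{2-\varrho}(2^{-j\alpha}\sqrt n)^\varrho .$$

The sum of these terms over $2^j>N$ is also $O(Nt^2)$.

The remaining intervals have $n_I>C_0t^2$, so $|I|$ exceeds a large multiple of $(\log n)/n$. On a subarc of $2I$ of length comparable to $|I|$, we have $|P_I|\ge c_I/2$. Hence $n_I\asymp n|I|$ and

$$c_In_I\lesssim\sum_{x_i\in2I}|P_I(x_i)|\le t\sqrt{n_I}+\|e_I\|_1 .$$

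For large $C_0$ the first term on the right is absorbed, so $c_In_I\lesssim\|e_I\|_1\le k$. Together with $c_I\le|I|^\alpha$, this gives $c_I\lesssim(k/n)^{\alpha/(\alpha+1)}$. These intervals therefore contribute $O(k(k/n)^{\alpha/(\alpha+1)})$. The upper bound follows from Theorem 1.

For the lower bound use two $(1,k)$-hidden patterns, with a small constant $c$. The first takes every fourth interval of a level with $2^j\asymp n^{1/(2s+1)}$, with $P_I=c2^{-js}$ and $e_I=0$. The second, for $k\ge1$, takes one interval with $|I|\asymp(k/n)^{1/(\alpha+1)}$, with $P_I=c|I|^\alpha$ and $v_I=0$. ∎

### A.5 Proof of Theorem 2

Let $\bar\alpha=\min(\alpha,2)$ and fix $a\in(1,\bar\alpha)$. For $w\to0$ with $1/w$ an integer, put

$$k=w^{-6},\qquad L=w^{-14},\qquad\delta=w^{8-a}.$$

The design has $L$ points at $0$, $L$ points at $\delta$ and $k$ points at $w$. Thus $n\asymp w^{-14}$ and $kw^{2a}\ge w^{-2}$.

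At a site with $L'$ replicates and at most $k'$ outliers, apply (3.3) to the local averages of $Z^1$ and $Z^2$. The root mean squared error is $O(L'^{-1/2}+k'/L')$. Without outliers, use this estimate at all three sites. With outliers, use it at $0$ and $\delta$, and extrapolate linearly to $w$. The error at $w$ is then $O(w\delta^{-1}L^{-1/2}+w^{\bar\alpha})=O(w^a)$. Hence

$$nR^*(\mathcal F,0)^2\lesssim1,\qquad nR^*(\mathcal F,k)^2\lesssim kw^{2a}.\tag{A.5}$$

Fix $g\in\mathcal F$ with $g(x)=cx$ near $0$, where $c>0$. For $\lambda\in[0,1]$, let $\mathbb P_\lambda$ be the law of the data when $f=\lambda g$ and the adversary subtracts $\lambda cw$ from the responses at $w$. Then $\mathbb P_0$ is the clean law under $f=0$. If $\sigma^2$ is the error variance,

$$\mathbb E_0(d\mathbb P_\lambda/d\mathbb P_0)^2=\exp(c^2\lambda^2w^{2-2a}/\sigma^2).\tag{A.6}$$

*(a)* Take $\lambda=(\sigma/c)w^{a-1}\sqrt{\log(1/w)}$, so that (A.6) equals $1/w$. If $nR(\tilde f;\mathcal F,0)^2\ge\log(1/w)$, the claim follows from (A.5). Otherwise the event $A=\{\tilde f(w)\ge\lambda cw/2\}$ has $\mathbb P_0(A)\lesssim1/(kw^{2a})\le w^2$. By Cauchy–Schwarz, $\mathbb P_\lambda(A)\lesssim w^{1/2}$. So $nR(\tilde f;\mathcal F,k)^2\gtrsim kw^{2a}\log(1/w)$, and (A.5) again gives the claim.

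*(b)* Build two samples $Y^\pm$ from the same errors. In $Y^\pm$ the regression function is $\pm g$, and the responses at $w$ are replaced by $\mp y_0$. Let $g^\pm$ be the two fits. Adding their optimality inequalities cancels the penalty and gives

$$0\le\sum_i\int_{g^-(x_i)}^{g^+(x_i)}\{\ell'(Y_i^+-y)-\ell'(Y_i^--y)\}\,dy.\tag{A.7}$$

Suppose that $n\|g^\pm\mp g\|^2\le kc^2w^2/4$ for both signs. Then $\pm g^\pm(w)\in[cw/2,3cw/2]$ and $|g^+(\delta)-g^-(\delta)|\le2c\delta+cw\sqrt{k/L}$.

The points at $0$ contribute nothing to (A.7). Since $\ell'$ is Lipschitz, those at $\delta$ contribute $O(L\delta^2+\delta w\sqrt{kL})=O(w^{-3})$. At $w$ the integrand tends to $-2\ell'(y_0)$, so these points contribute at most $-c\,\ell'(y_0)kw=-c\,\ell'(y_0)w^{-5}$. For small $w$ this contradicts (A.7).

The supposition therefore fails for every value of the errors, and $nR(\tilde f;\mathcal F,k)^2\ge kc^2w^2/8$. By (A.5), the ratio to the minimax risk is at least of order $w^{1-a}$, a positive power of $n$.

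*(c)* For $\lambda=w^{a-1}$ the quantity (A.6) is bounded, and the two-point bound gives $nR^*(\mathcal F,k)^2\gtrsim kw^{2a}$.

Let $h$ be a difference of two elements of $\mathcal F$ with $\|\mathbf h\|_1\le k$. Then $|h(0)|,|h(\delta)|\le k/L=w^8$, and linear extrapolation gives $|h(w)|\lesssim w^{1+a}+w^{\bar\alpha}\lesssim w^{\bar\alpha}$. Thus $n\Omega(k)^2+nR^*(\mathcal F,0)^2\lesssim kw^{2\bar\alpha}$. The claim follows because $a<\bar\alpha$. ∎

### A.6 Proof of Theorem 3

We construct an estimate $\tilde G$ of each component and apply (3.3). As in Sect. A.3, it suffices to bound $\|\tilde G-G\|$ on $\mathcal E$ for large $n$. Whenever a selection below is impossible, put $\tilde G=0$.

*(a)* Define

$$\Gamma(g)=\inf_{\theta\in\Theta_r}C_\theta(1+\|g\|_\theta)\Lambda_\theta(t,k).$$

Let $\tilde G$ minimize $\Gamma$, up to $n^{-1/2}$, over the consistent functions in $C^{r-1}$. On $\mathcal E$ the function $G$ is consistent. Apply Proposition 1, optimizing over $\theta$ separately on the two parts of the partition. This gives

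$$\|\tilde G-G\|\le\Gamma(\tilde G)+\Gamma(G)\le2\Gamma(G)+n^{-1/2}.$$

If $f\in\mathcal F(\theta,M)$, then $\Gamma(G)\lesssim\Lambda_\theta(t,k)$. Conclude by (3.1) and the lower bound of Theorem 1.

*(b)* Let $\theta_1,\dots,\theta_T$ be the elements of $\Theta_r$ with $q=\infty$ for which $\alpha$ and $1/p$ are multiples of $1/j_n$. Then $T\le j_n^2$. Let $g_a$ minimize $\|g\|_{\theta_a}$ over the consistent $g\in V_n$. This is a convex program.

For each unordered pair $a\ne a'$, Proposition 1 gives a partition $\mathbb T=A_{aa'}\cup A_{a'a}$, where $A_{aa'}$ is the part charged to $g_a$. Put

$$B_a(x)=\max_{a'\ne a}|g_a(x)-g_{a'}(x)|\,\mathbf 1_{A_{aa'}}(x),\qquad\tilde G(x)=g_{\hat a(x)}(x),$$

where $\hat a(x)$ is the first minimizer of $a\mapsto B_a(x)$. This construction uses neither the class nor the loss. Since $|g_a-g_{a'}|\le\max(B_a,B_{a'})$ pointwise, we have $|\tilde G-g_a|\le B_a$ for every $a$.

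Let $f\in\mathcal F(\theta,M)$. Choose $\theta_a$ whose values of $\alpha$ and $1/p$ are within $1/j_n$ of those of $\theta$. Functions in $V_n$ have at most $j_n$ levels, each with at most $2^{j_n}$ coefficients. So on $V_n$,

$$\|\cdot\|_{\theta_a}\le4\|\cdot\|_\theta,\qquad\|\cdot\|_\theta\le4j_n\|\cdot\|_{\theta_a}.$$

On $\mathcal E$, comparison with $G_n$ gives $\|g_a\|_\theta\le16j_nM'$. Proposition 1, applied with the true $\theta$, now yields

$$\|\tilde G-G\|\le\|B_a\|+\|g_a-G\|\lesssim Tj_n\Lambda_\theta(t,k)\lesssim\log^7n\;\Lambda_\theta(1,k).$$

The lower bound of Theorem 1 completes the proof. ∎

### A.7 Proof of Theorem 4

The hypotheses give $0<\alpha_2-\alpha_1<1/p_1-1/p_2\le1$. Hence $\theta_1\in\Theta_m$, $\theta_2\in\Theta_{m+1}$ and $u\le p_1<p_2$. Let $N\to\infty$ through powers of two, and put

$$\vartheta=N^{-(s_1-s_2)},\quad w=\vartheta/N,\quad\rho=N^{-K_1},\quad\delta=\rho/(8m),\quad k=N^{K_2}.$$

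The integers $K_1$, and then $K_2$, are fixed and large.

For each $0\le l<N$, the design contains $m+1$ *heavy* sites $l/N+i\delta$, $0\le i\le m$, each repeated $k^2$ times. It also contains one *light* site $l/N+w$, repeated $k/N$ times. Then $n\asymp Nk^2$, and the light sites have total mass $\kappa=k/n\asymp1/(Nk)$.

*Each class alone.* Take a $(1,k)$-hidden pattern for $\theta_a$. At a heavy site $x\in2I$ we have $k^2|P_I(x)|\le k\|v_I\|_2+\|e_I\|_1\le2k$, so $|P_I(x)|\le2/k$.

If $I$ contains a light site and $|I|>2w$, then $2I$ contains the $m+1$ heavy sites next to it. Since $\deg P_I\le m$, Lagrange's formula bounds $|P_I|$ at the light site by $C(w/\delta)^m/k$.

Each interval with $|I|\le2w$ contains at most one light site, and the heights of these intervals have $\ell_{p_a}$ norm $O(w^{\alpha_a})$. As $u\le p_a$, we obtain

$$\Lambda_{\theta_a}(1,k)\lesssim\frac1k+\kappa^{1/u}\Big\{\frac{(w/\delta)^m}k+N^{-1/p_a}w^{\alpha_a}\Big\}.$$

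Because $u>1$, the last term dominates when $K_2$ is large. Theorem 1 then gives

$$R^*(\mathcal F_a,k)\lesssim\sqrt{\log n}\;\kappa^{1/u}N^{-s_a}\vartheta^{\alpha_a}.\tag{A.8}$$

*Both classes together.* Let $\chi$ be smooth, equal to 1 on $[-1/8,1/8]$ and supported in $[-1/4,1/4]$. For $\lambda\in\{1/N,\rho\}$ define the periodic function

$$f_\lambda(x)=cN^{m-s_2}\sum_{l\in\mathbb Z}(x-l/N)^m\,\chi\big((x-l/N)/\lambda\big).$$

By (F2), $\|f_\lambda\|_{\theta_a}\lesssim cN^{m-s_2+1/p_a}\lambda^{m-\alpha_a}$. So $f_{1/N}\in\mathcal F_2$ if $c$ is small. Since $\alpha_1<m$, also $f_\rho\in\mathcal F_1$ if $K_1$ is large.

The two functions agree at all heavy sites. At the light sites, $f_\rho=0$ and $f_{1/N}=cN^{-s_2}\vartheta^m$. Under $f_{1/N}$ the adversary subtracts this value from the $k$ light responses, which reproduces the clean data under $f_\rho$. By the triangle inequality,

$$R(\tilde f;\mathcal F_1,k)+R(\tilde f;\mathcal F_2,k)\ge c\,\kappa^{1/u}N^{-s_2}\vartheta^m .$$

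Comparing with (A.8), the larger of the two ratios is at least a constant times

$$(\log n)^{-1/2}\min\big\{N^{(s_1-s_2)(1+\alpha_1-m)},\ N^{(s_1-s_2)(\alpha_2-m)}\big\}.$$

Both exponents are positive, and $n$ is of the order of a fixed power of $N$. ∎
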